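\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\gen}{\operatorname{gen}}

\begin{document}

\begin{center}
{\bf\LARGE The Information Bound for Noisy, Iterative\\[4pt] Algorithms via a Change of Variables}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.15in}
\end{center}

\begin{abstract}
The mutual information $I(S;W)$ between a training set $S$ and the output $W$ of a learning algorithm controls how much the algorithm can overfit. Pensia, Jog, and Loh (2018) bounded this quantity for iterative algorithms with bounded updates and Gaussian noise, such as stochastic gradient Langevin dynamics (SGLD). We prove their theorem directly from the definition of mutual information, using an affine substitution and one application of Jensen's inequality. The bound is the logarithm of the Jacobian of the substitution. The proof needs no entropies, chain rule, data processing inequality, or extremal property of the Gaussian distribution. It gives the original constant for every function of the iterates, and it allows the sampling of the data to depend on the iterates.
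\end{abstract}

\section{Introduction}

A learning algorithm sees only a finite sample, but it is judged by its risk on the whole population. Russo and Zou~\cite{RusZou16} and Xu and Raginsky~\cite{XuRag17} showed that the gap between the empirical and population risks is small whenever the mutual information $I(S;W)$ between the sample and the output is small. Pensia, Jog, and Loh~\cite{PenEtal18} made this principle applicable to SGLD and its relatives. Their main theorem states that an algorithm in $\real^d$ whose $t$-th update consists of a data-dependent step of length at most $\eta_tL$, plus $N(0,\sigma_t^2I_d)$ noise, satisfies $I(S;W)\le\sum_t\frac d2\log\big(1+\frac{\eta_t^2L^2}{d\sigma_t^2}\big)$.

In this paper, we give a simpler proof of that theorem. The idea is to shrink each noisy step until, in mean square, it is no larger than the noise alone. Dividing by $c_t=\big(1+\frac{\eta_t^2L^2}{d\sigma_t^2}\big)^{1/2}$ achieves this. We then use the shrunken steps in place of the noise as variables of integration. The data enter each step only through a translation, which an integral over $\real^d$ does not see. What remains is the Jacobian $\prod_tc_t^d$, whose logarithm is the desired bound.

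The earlier proofs known to us pass from the output to the trajectory by data processing, split the information over time by a chain rule, and estimate each term. In~\cite{PenEtal18}, and in the exposition of Rodr\'iguez-G\'alvez et al.~\cite{RodEtal24}, the terms are differences of differential entropies, as in the converse for the Gaussian channel with feedback~\cite{CovPom89,CovTho06}. Negrea et al.~\cite{NegEtal19} instead use relative entropies with respect to a Gaussian reference process, and Wang and Mao~\cite{WanMao24} recover the logarithmic form for Langevin dynamics by optimizing the variance of the reference. These two works are the closest to ours. The weight in our proof is, up to a constant, the likelihood ratio of such a reference process, as in Girsanov's theorem~\cite{Gir60}. Our use of Jensen's inequality is the one behind the Donsker--Varadhan formula~\cite{DonVar75}, and Rioul~\cite{Rio17} has used triangular changes of variables to prove the entropy power inequality. We claim none of these devices as new. Our contribution is the observation that a single substitution, applied to the ratio that defines $I(S;W)$, removes every intermediate information quantity from the proof, together with the theorems needed to handle them.

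Section~\ref{SecSetting} gives the definitions and describes the algorithms. Section~\ref{SecMain} contains the complete proof, a comparison with earlier proofs, and the resulting generalization bounds. Section~\ref{SecExamples} treats two examples, and Section~\ref{SecConc} concludes. The Appendix contains two side calculations, neither of which is needed for the theorem.

\section{Problem setting}
\label{SecSetting}

Logarithms are natural, all maps are measurable, and $\|\cdot\|_2$ is the Euclidean norm. For a sequence $(a_t)$, we abbreviate $a^{(t)}=(a_1,\dots,a_t)$.

\subsection{Preliminaries}

The data set $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\mu$, and a randomized algorithm maps it to an output $W$. We use the standard definition of mutual information for arbitrary random variables~\cite[Section 8.5]{CovTho06}.

\begin{definition}
\label{DefMI}
Given finite measurable partitions of the ranges of $S$ and $W$, set
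\[
r(s,w):=\frac{\Prob(S\in A,\,W\in B)}{\Prob(S\in A)\,\Prob(W\in B)},
\]
where $A$ and $B$ are the cells containing $s$ and $w$, and $0/0:=0$. Then $I(S;W)$ is the supremum of $\E\log r(S,W)$ over all such partitions.
\end{definition}

This is the same number as the relative entropy of $\Prob_{S,W}$ with respect to $\Prob_S\otimes\Prob_W$~\cite[Chapter 2]{Pin64}. The variable $r(S,W)$ takes finitely many values and is almost surely positive, so its logarithm is integrable. Summing over the cells $A$ shows that
\begin{equation}
\label{EqnRatio}
\E\,r(S,w)\le1\qquad\text{for every fixed }w.
\end{equation}
We will need nothing else about mutual information.

\subsection{Generalization error bounds}

For a loss function $\ell$, let $L_\mu(w)=\E_{Z\sim\mu}\,\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,z_i)$. The generalization error is $\gen(\mu,\Prob_{W|S})=\E[L_\mu(W)-L_S(W)]$. The next assumption and lemma are used only to draw consequences from the main theorem.

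\begin{assumption}
\label{AssSubG}
For all $w$ and all $\lambda\in\real$, we have $\E_{Z\sim\mu}\,e^{\lambda(\ell(w,Z)-L_\mu(w))}\le e^{\lambda^2R^2/2}$.
\end{assumption}

\begin{lemma}[Xu and Raginsky {\cite[Theorem 1]{XuRag17}}]
\label{LemXuRag}
Assumption~\ref{AssSubG} implies $|\gen(\mu,\Prob_{W|S})|\le\sqrt{2R^2I(S;W)/n}$.
\end{lemma}

\subsection{Class of learning algorithms}

As in~\cite{PenEtal18}, the algorithm starts from a point $W_0\in\real^d$. In round $t=1,\dots,T$, it selects a data point or mini-batch $Z_t$ from $S$ and sets
\begin{equation}
\label{EqnUpdate}
W_t=g(W_{t-1})+X_t+\xi_t,\qquad\text{where }X_t:=-\eta_tF(W_{t-1},Z_t).
\end{equation}
The functions $g$ and $F$ and the stepsizes $\eta_t$ are deterministic. The noise $\xi_t\sim N(0,\sigma_t^2I_d)$, with $\sigma_t>0$, is drawn afresh: it is independent of the \emph{past} $(S,Z^{(t)},\xi^{(t-1)})$. Note that the past determines $W^{(t-1)}$ and $X_t$. The output is $W=f(W^{(T)})$ for an arbitrary function $f$.

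\begin{assumption}
\label{AssBound}
For all $w$ and $z$, we have $\|F(w,z)\|_2\le L$.
\end{assumption}

\begin{remark}
In~\cite{PenEtal18}, it is also assumed that $Z_t$ is conditionally independent of $W^{(t-1)}$ given $(S,Z^{(t-1)})$. We make no assumption on the sampling strategy.
\end{remark}

\section{Main results}
\label{SecMain}

\subsection{Bound on mutual information}

\begin{theorem}[cf.\ Pensia, Jog, and Loh {\cite[Theorem 1]{PenEtal18}}]
\label{ThmMain}
Under Assumption~\ref{AssBound},
\[
I(S;W)\le\sum_{t=1}^T\frac d2\log\left(1+\frac{\eta_t^2L^2}{d\sigma_t^2}\right).
\]
\end{theorem}

\begin{proof}
Define
\[
c_t:=\sqrt{1+\frac{\eta_t^2L^2}{d\sigma_t^2}},\qquad U_t:=\frac{X_t+\xi_t}{c_t},\qquad J:=\prod_{t=1}^Tc_t^d,
\]
so that the claim is $I(S;W)\le\log J$. Write $U=U^{(T)}$ and $\xi=\xi^{(T)}$. Let $p_t$ be the density of $\xi_t$, and let $p(u)=\prod_tp_t(u_t)$. Since $W_t=g(W_{t-1})+c_tU_t$, we have $W=\Phi(U)$ for a deterministic function $\Phi$.

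The noise $\xi_t$ is centered and independent of $X_t$, so $\E\|U_t\|_2^2\le(\eta_t^2L^2+d\sigma_t^2)/c_t^2=d\sigma_t^2$. Hence
\begin{equation}
\label{EqnMoment}
\E\log\frac{p(U)}{p(\xi)}=\sum_{t=1}^T\frac{\E\|\xi_t\|_2^2-\E\|U_t\|_2^2}{2\sigma_t^2}\ge0.
\end{equation}

For any fixed $x\in\real^d$ and any function $\psi\ge0$,
\begin{equation}
\label{EqnOneStep}
\E\left[\frac{\psi\big((x+\xi_t)/c_t\big)}{p_t(\xi_t)}\right]=\int\psi\Big(\frac{x+v}{c_t}\Big)\,dv=c_t^d\int\psi(u)\,du,
\end{equation}
which does not depend on $x$. Use this to integrate out $\xi_T,\xi_{T-1},\dots,\xi_1$ in turn. When we reach $\xi_t$, the other random variables in the integrand are $S$, $X_t$, $U^{(t-1)}$, and $\xi^{(t-1)}$. These are functions of the past, so they may be held fixed. By Tonelli's theorem, we obtain, for every function $\phi\ge0$,
\begin{equation}
\label{EqnSubst}
\E\left[\frac{\phi(S,U)}{p(\xi)}\right]=J\int_{\real^{dT}}\E\,\phi(S,u)\,du.
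\end{equation}

Now take any $r$ as in Definition~\ref{DefMI}. Applying~\eqref{EqnMoment}, Jensen's inequality, \eqref{EqnSubst}, and~\eqref{EqnRatio}, in this order, gives
\begin{align*}
\E\log r(S,W)
&\le\E\log\frac{r(S,\Phi(U))\,p(U)}{p(\xi)}
\le\log\E\,\frac{r(S,\Phi(U))\,p(U)}{p(\xi)}\\
&=\log\left(J\int\E\big[r(S,\Phi(u))\big]\,p(u)\,du\right)\le\log J.\qedhere
\end{align*}
\end{proof}

\begin{remark}[Random initialization]
If $W_0$ is random and independent of $S$, include it in the past and carry it as an extra argument of $\phi$ and $\Phi$. Independence and~\eqref{EqnRatio} give $\E\,r(S,\Phi(W_0,u))\le1$, and the proof is otherwise unchanged.
\end{remark}

\begin{remark}[Other noise]
\label{RemNoise}
Suppose the $\xi_t$ have arbitrary densities $p_t$. If constants $c_t>0$ can be chosen so that $\log(p(U)/p(\xi))$ is integrable with nonnegative mean, the same proof gives $I(S;W)\le d\sum_t\log c_t$. The only change is that the first integral in~\eqref{EqnOneStep} runs over $\{p_t>0\}$, so that~\eqref{EqnOneStep} and~\eqref{EqnSubst} become upper bounds.
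\end{remark}

\subsection{Comparison with earlier proofs}

The original proof~\cite{PenEtal18} combines data processing and the chain rule with four supporting lemmas. Three of these concern conditional independence, and one of the three needs a small correction (see Appendix~\ref{AppMarkov}). A fairer benchmark is the most economical form of that argument known to us, which is the feedback converse~\cite{CovPom89,CovTho06} applied to $Y_t=X_t+\xi_t$:
\begin{align*}
I(S;W)\le I(S;Y^{(T)})&=\sum_t\big[h(Y_t\mid Y^{(t-1)})-h(Y_t\mid Y^{(t-1)},S)\big]\\
&\le\sum_t\big[h(Y_t)-h(\xi_t)\big]\le\log J.
\end{align*}
This display quotes four information inequalities: data processing, the fact that conditioning reduces entropy (once to drop $Y^{(t-1)}$ and once to add $X_t$), and the maximum entropy property of the Gaussian. Each of them rests on its own application of Jensen's inequality. The display also needs the chain rule, the expression of mutual information through conditional differential entropies, the finiteness of those entropies, and the entropy of a Gaussian.

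The route through a reference process~\cite{NegEtal19,WanMao24} avoids differential entropy. It uses data processing, a chain rule, the variational upper bound on mutual information, and the formula for the relative entropy of two Gaussians.

Both routes also need the second-moment estimate behind~\eqref{EqnMoment}, and both need the substitution~\eqref{EqnOneStep}, which is how their Gaussian formulas are computed. Our proof keeps these two elementary steps and replaces all the other results just listed by one application of Jensen's inequality. In particular, it never considers the distribution of the trajectory or the conditional distribution of an iterate, and it does not use the normalizing constant of the Gaussian density.

\subsection{Consequences}

Let $V:=\sum_{t=1}^T\eta_t^2L^2/\sigma_t^2$. Since $\log(1+x)\le x$, Theorem~\ref{ThmMain} gives $I(S;W)\le V/2$. Lemma~\ref{LemXuRag} then yields Corollary 1 of~\cite{PenEtal18}, for any sampling strategy.

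\begin{corollary}[Bound in expectation]
\label{CorExpect}
Under Assumptions~\ref{AssSubG} and~\ref{AssBound}, we have $|\gen(\mu,\Prob_{W|S})|\le R\sqrt{V/n}$.
\end{corollary}

Identity~\eqref{EqnSubst} also gives a tail bound, if the Cauchy--Schwarz inequality is used in place of Jensen's. The calculation is in Appendix~\ref{AppHP}.

\begin{corollary}[High-probability bound]
\label{CorHP}
Under Assumptions~\ref{AssSubG} and~\ref{AssBound}, let $\alpha>0$ and $0<\beta\le1$. If $n\ge\frac{2R^2}{\alpha^2}\big(V+\log\frac2{\beta^2}\big)$, then
\[
\Prob\big(|L_\mu(W)-L_S(W)|>\alpha\big)\le\beta.
\]
\end{corollary}

The required sample size grows like $\log(1/\beta)$, whereas in Corollary 2 of~\cite{PenEtal18} it grows like $1/\beta$. Exponential tail bounds for this class of algorithms were obtained earlier by Issa et al.~\cite{IssEtal23}, using maximal leakage.

\section{Examples}
\label{SecExamples}

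We recover two of the bounds in~\cite[Section 4]{PenEtal18}. In both, $g(w)=w$ and $F=\nabla_w\ell$, with $\|\nabla_w\ell\|_2\le L$.

\subsection{SGLD}

With $\sigma_t^2=\eta_t=a/t$ for a constant $a>0$, we have $V\le aL^2(1+\log T)$. Under Assumption~\ref{AssSubG}, Corollary~\ref{CorExpect} gives
\[
|\gen(\mu,\Prob_{W|S})|\le RL\sqrt{\frac{a(1+\log T)}{n}}.
\]
This holds for the last iterate and for any average of the iterates, even if each round selects the data point with the largest current loss.

\subsection{Perturbed SGD}

Let $\eta_t=\eta$, and let $\xi_t$ be uniform on the closed ball of radius $\eta$. Take $c_t=1+L$. Then $\|U_t\|_2\le(\eta L+\eta)/(1+L)=\eta$, so $U_t$ lies in the same ball as the noise and $p(U)=p(\xi)$. Remark~\ref{RemNoise} gives
\[
I(S;W)\le Td\log(1+L).
\]

\section{Conclusion}
\label{SecConc}

We have shown that the bound of Pensia, Jog, and Loh is the logarithm of a Jacobian: it measures the volume lost when the noisy steps are shrunk to the size of the noise. Read in this way, the theorem follows from the definition of mutual information by a substitution and Jensen's inequality, and the same argument covers uniform noise. Like the original proof, ours requires noise with a density. It also gains nothing when the output forgets the early iterates. It would be interesting to find an equally direct proof of last-iterate bounds in which the early steps are discounted, such as those of Wang et al.~\cite{WanEtal21}.

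\appendix

\section{Proof of Corollary~\ref{CorHP}}
\label{AppHP}

Identity~\eqref{EqnSubst} holds for any positive constants $c_t$. Here we take $c_t=1$, so that $J=1$ and $U_t=X_t+\xi_t$. Let $\Lambda=p(U)/p(\xi)$, and let $E$ be the event $\{|L_\mu(W)-L_S(W)|>\alpha\}$. For fixed $w$, Assumption~\ref{AssSubG} and the Chernoff bound give $\Prob(|L_\mu(w)-L_S(w)|>\alpha)\le2e^{-n\alpha^2/(2R^2)}$. Hence, by~\eqref{EqnSubst},
\[
\E[\Lambda\mathbf 1_E]=\int\Prob\big(|L_\mu(\Phi(u))-L_S(\Phi(u))|>\alpha\big)\,p(u)\,du\le2e^{-n\alpha^2/(2R^2)}.
\]
On the other hand,
\[
\Lambda^{-1}=\prod_{t=1}^T\exp\left(\frac{2\langle X_t,\xi_t\rangle+\|X_t\|_2^2}{2\sigma_t^2}\right).
\]
Given the past, the $t$-th factor has mean $\exp(\|X_t\|_2^2/\sigma_t^2)\le\exp(\eta_t^2L^2/\sigma_t^2)$. Integrating out $\xi_T,\dots,\xi_1$ in turn gives $\E[\Lambda^{-1}]\le e^V$. By the Cauchy--Schwarz inequality and the condition on $n$,
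\[
\Prob(E)^2\le\E[\Lambda\mathbf 1_E]\;\E[\Lambda^{-1}]\le2\exp\left(V-\frac{n\alpha^2}{2R^2}\right)\le\beta^2,
\]
which proves the corollary.

The last step is the order-two case of the change of measure used by Esposito et al.~\cite{EspEtal21}; see also Hellstr\"om and Durisi~\cite{HelDur20}. The estimate of $\E[\Lambda^{-1}]$ is the usual composition calculation for Gaussian mechanisms~\cite{Mir17}.

\section{The iterates need not form a Markov chain}
\label{AppMarkov}

Lemma 4 of~\cite{PenEtal18} asserts that $h(W_t\mid W^{(t-1)})=h(W_t\mid W_{t-1})$. This can fail when a data point is reused. Take $n=d=1$, let $z_1$ be uniform on $\{-1,1\}$, and set $g=0$, $F(w,z)=-z$, and $\eta_t=\sigma_t=1$. Then $W_t=z_1+\xi_t$, and Bayes' rule gives
\[
\E[W_3\mid W_1,W_2]=\tanh(W_1+W_2),\qquad\E[W_3\mid W_2]=\tanh(W_2).
\]
Thus $W_1$ and $W_3$ are dependent given $W_2$, and $h(W_3\mid W_1,W_2)<h(W_3\mid W_2)$. The original proof is easily repaired, since it needs only the inequality $h(W_t\mid W^{(t-1)})\le h(W_t\mid W_{t-1})$, which always holds. The question does not arise in our proof of Theorem~\ref{ThmMain}.

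\end{document}
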